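# Converses of the Degree Theorems for Generalized Order Tensor Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonzero topological degree is the standard sufficient condition for solvability and stability of a generalized order tensor complementarity problem, but it is not necessary. We show that, for tensors of order at least three, it becomes necessary once uncoupled trivial equations may be adjoined to the problem. A bounded component of the solution set is stable in every such enlargement if and only if its index is nonzero. A tuple of type $\mathbb R_0$ has nonzero degree if and only if all its direct sums with identity tensors are interior points of type $\mathbb Q$. Both statements fail for matrices. For every order, including matrices, we also prove that two $I$-dimensional tuples of type $\mathbb R_0$, of the same order and length, have equal degree if and only if they are joined by a path of type $\mathbb R_0$ tuples after $cI$ trivial variables are adjoined. Here $c$ is an absolute constant.

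**AMS subject classifications:** 90C33, 15A69, 55M25, 14P10

**Key words:** Generalized order tensor complementarity problems, degree theory, stability, $\mathbb Q$ tensors, Hopf theorem.

## 1. Introduction

Complementarity problems model equilibria in optimization, mechanics and economics [4, 6]. The tensor complementarity problem (TCP) extends the linear complementarity problem (LCP) to homogeneous polynomial maps, and it contains the Nash equilibrium problem for multilinear games [16]. Cottle and Dantzig [3] and Gowda and Sznajder [12] studied linear problems in which each variable is complementary to several functions. Che, Qi and Wei [2] combined the two extensions in the generalized order tensor complementarity problem (GOTCP).

Degree theory is a principal tool for these problems; see [10, 15] for the LCP and [11] for the TCP. For the GOTCP it is proved in [2] that nonzero degree implies solvability for all constant vectors, and that it implies stability under perturbation of the data. The degree is computed there by deforming the problem to a simpler one. The implications cannot be reversed as they stand: Howe [14] found $\mathbb Q$ matrices of degree zero (see [4, Chapter 6]), and the characterization of $\mathbb Q$ matrices by Naiman and Stone [20] uses other topological information. This leaves two questions. Which property of a complementarity problem is equivalent to nonzero degree? Is there any deformation invariant besides the degree?

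For arbitrary continuous maps, the answers are classical theorems of Hopf (see [13]) and O'Neill [21]. The difficulty here is that the data of a GOTCP form a finite-dimensional space. The same difficulty occurs in game theory. Kohlberg and Mertens [17] call a set of equilibria hyperstable if it is stable in every equivalent enlargement of the game. Govindan and Wilson [9] showed that a component of index zero can be destroyed if the enlargement is allowed to depend on the size of the perturbation; see also [8]. Pahl and Pimienta [22] obtained the corresponding statement with a fixed enlargement for generic two-player extensive-form games.

In this paper we enlarge a GOTCP by taking its direct sum with an identity tensor. This changes neither the solutions nor their indices. We prove three results.

1. For order $N\ge3$, a union of bounded components of the solution set is stable in every enlargement if and only if one of the components has nonzero index (Theorem 3.1). When all indices vanish, one fixed enlargement has destabilizing perturbations of arbitrarily small size. No genericity is assumed.
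2. For order $N\geq3$, a tuple of type $\mathbb R_0$ has nonzero degree if and only if every enlargement is an interior point of type $\mathbb Q$ (Theorem 4.1).
3. For every order $N\ge2$, the degree is a complete invariant for deformations of type $\mathbb R_0$ tuples of dimension $I$, once $cI$ variables are adjoined (Theorem 5.1). The constant $c$ depends on neither the order nor the number of tensors.

The linear bound in the third result holds although the degree of a matrix can be exponential in $I$ [19, 23]. Examples show that none of the three results holds without enlargement, and that the first two fail for $N=2$.

Two of our tools are borrowed. The use of auxiliary variables as gates of a circuit is familiar from the complexity theory of equilibria [5]. The cancellation of preimages in pairs comes from Pontryagin's proof of Hopf's theorem [18]. The new steps are the simulation of any small continuous semialgebraic perturbation by tensor perturbations in a fixed dimension, and an ordering of the cancellations that keeps every intermediate circuit of linear size.

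The paper is organized as follows. Section 2 gives the definitions and the results that we quote. Section 3 treats stability, Section 4 existence, and Section 5 deformations. Section 6 lists some remaining questions.

## 2. Preliminaries

We write $T_{N,I}$ for the space of real tensors of order $N\ge 2$ and dimension $I$, and put $m=N-1$ throughout. For $\mathcal A\in T_{N,I}$,
$$(\mathcal Ax^m)_i=\sum_{i_2,\dots,i_N}a_{ii_2\cdots i_N}x_{i_2}\cdots x_{i_N}.$$
Every homogeneous polynomial map of degree $m$ has this form, with a tensor depending linearly on its coefficients. The symbols $\wedge$ and $\min$ denote componentwise minima, $x^+$ is the positive part of $x$, and $e$ is the vector of ones. The Euclidean norm and the $1$-norm are $|\cdot|$ and $|\cdot|_1$. We put $\sigma(x)=\sum_ix_i$.

### 2.1. Formulation of the GOTCP

Let $\widehat{\mathcal A}=(\mathcal A_1,\dots,\mathcal A_K)\in(T_{N,I})^K$ and $\widehat q=(q_1,\dots,q_K)\in(\mathbb R^I)^K$. Put
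$$f(x)=\min_k(\mathcal A_kx^m+q_k),\qquad F(x)=x\wedge f(x).$$
The problem $\mathrm{GOTCP}(\widehat{\mathcal A},\widehat q)$ is to solve $F(x)=0$. Its solution set $\mathrm{SOL}(\widehat{\mathcal A},\widehat q)$ is closed and semialgebraic, so it has finitely many connected components. The case $K=1$ is the TCP, and the case $K=1$, $N=2$ is the LCP.

The *index* of a bounded component $C$ is $\deg(F,\Omega,0)$, where $\Omega$ is a bounded open neighborhood of $C$ whose closure contains no other solutions.

Following [2], $\widehat{\mathcal A}$ is of *type* $\mathbb Q$ if the problem is solvable for every $\widehat q$, and of *type* $\mathbb R_0$ if $\mathrm{SOL}(\widehat{\mathcal A},0)=\{0\}$. In the latter case, $\deg\widehat{\mathcal A}$ is the index of the origin for $\widehat q=0$.

**Proposition 2.1.** *Let $\widehat{\mathcal A}$ be of type $\mathbb R_0$.*

*(a) All nearby tuples are of type $\mathbb R_0$ and have the same degree. If this degree is nonzero, they are of type $\mathbb Q$.*

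*(b) If $(\widehat{\mathcal A}_j,\widehat q_j)\to(\widehat{\mathcal A},\widehat q)$ and $x_j\in\mathrm{SOL}(\widehat{\mathcal A}_j,\widehat q_j)$, then $(x_j)$ is bounded and its limit points lie in $\mathrm{SOL}(\widehat{\mathcal A},\widehat q)$.*

*Proof.* For $\widehat q=0$, the map $F$ has no zero on the unit sphere. This persists for nearby tuples, whose solution sets are cones. The nearness property of the degree and [2, Theorem 3.1] give (a). In (b), if $|x_j|\to\infty$ along a subsequence, then a limit point of $x_j/|x_j|$ is a nonzero element of $\mathrm{SOL}(\widehat{\mathcal A},0)$. The last assertion follows by continuity. $\square$

### 2.2. Enlargements

**Definition 2.1.** For $r\ge1$, the tuple $\widehat{\mathcal A}^{(r)}\in(T_{N,I+r})^K$ and the vectors $\widehat q^{(r)}$ are given by
$$\mathcal A_k^{(r)}(x,y)^m=(\mathcal A_kx^m,\,y_1^m,\dots,y_r^m),\qquad q_k^{(r)}=(q_k,-1,0,\dots,0).$$

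Thus $\mathcal A^{(r)}_k$ is the direct sum of $\mathcal A_k$ and an identity tensor. The new equations do not involve $x$. Their only solution is $y_*=(1,0,\dots,0)$, and its index is one. Hence
$$\mathrm{SOL}(\widehat{\mathcal A}^{(r)},\widehat q^{(r)})=\mathrm{SOL}(\widehat{\mathcal A},\widehat q)\times\{y_*\},$$
and corresponding components have the same index. Likewise, enlargement preserves type $\mathbb R_0$ and the degree.

### 2.3. Basic tools

We use Hopf's extension theorem [13, Chapter 5] in the following form.

**(H)** Let $\Omega\subset\mathbb R^I$ be bounded, open and connected. Let $F:\overline\Omega\to\mathbb R^I$ be continuous and nonzero on $\partial\Omega$, with $\deg(F,\Omega,0)=0$. Then $F|_{\partial\Omega}$ has a continuous extension to $\overline\Omega$ without zeros.

We also use three results from [1].

**(S1)** (Hardt triviality, Theorem 9.3.2.) Let $\rho$ be a continuous semialgebraic function on a semialgebraic set. For all small $\omega_0>0$, there are a semialgebraic set $S$ and a semialgebraic homeomorphism $\theta:S\times(0,\omega_0]\to\{0<\rho\le\omega_0\}$ with $\rho(\theta(s,\tau))=\tau$.

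**(S2)** (Finiteness theorem, Theorem 2.7.2.) An open semialgebraic set is a finite union of sets $\{p_1>0,\dots,p_j>0\}$, where the $p_i$ are polynomials.

**(S3)** (Łojasiewicz inequality, Corollary 2.6.7.) Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $h^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^\nu\le C|h|$ for some positive integer $\nu$ and some constant $C$.

## 3. Stability

**Definition 3.1.** Let $Z$ be a nonempty union of bounded components of $\mathrm{SOL}(\widehat{\mathcal A},\widehat q)$. The problem is *stable at $Z$* if, for each $\varepsilon>0$, every GOTCP with sufficiently close data has a solution within distance $\varepsilon$ of $Z$. It is *hyperstable at $Z$* if $\mathrm{GOTCP}(\widehat{\mathcal A}^{(r)},\widehat q^{(r)})$ is stable at $Z\times\{y_*\}$ for every $r\ge1$.

When $Z$ is the whole solution set or a single point, stability at $Z$ is the notion of [2, Definitions 5.1 and 5.2]. The word hyperstable is borrowed from [17].

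**Theorem 3.1.** *Let $N\ge3$, and let $Z$ be a nonempty union of bounded components of $\mathrm{SOL}(\widehat{\mathcal A},\widehat q)$. The problem is hyperstable at $Z$ if and only if some component of $Z$ has nonzero index.*

*More precisely, suppose all these indices are zero. Then there are an integer $r$, a neighborhood $U$ of $Z\times\{y_*\}$, and tuples $\widehat{\mathcal B}_\delta\to\widehat{\mathcal A}^{(r)}$ as $\delta\downarrow0$, such that $\mathrm{GOTCP}(\widehat{\mathcal B}_\delta,\widehat q^{(r)})$ has no solution in $U$.*

We need two lemmas. Choose $\varepsilon_0>0$ so that $X=\{x:\operatorname{dist}(x,Z)\le\varepsilon_0\}$ contains no solution outside $Z$. The first lemma removes the zeros of $F$ by a single semialgebraic family of perturbations.

**Lemma 3.1.** *Suppose that every component of $Z$ has index zero. Then there are $\omega_0>0$ and a continuous semialgebraic map $h:X\times[0,\omega_0]\to\mathbb R^I$ such that*
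$$|h(x,\omega)|\le2\omega,\qquad |F(x)+h(x,\omega)|\ge\omega .$$

*Proof.* Let $\rho=|F|$ on $X$. Choose $\omega_0<\min_{\partial X}\rho$ and $\theta$ as in (S1). The open set $\{\rho<\omega_0\}$ has finitely many components. On each of them the degree of $F$ is a sum of indices of components of $Z$, so it is zero. By (H), there is a continuous map
$$G:\{\rho\le\omega_0\}\to\mathbb R^I\setminus\{0\},\qquad G=F\ \text{ on }\{\rho=\omega_0\}.$$
We may take $G$ semialgebraic. Indeed, replace it by $\chi F+(1-\chi)P$, where $P$ is a close polynomial approximation of $G$, and $\chi$ is a piecewise linear function of $\rho$ that equals one at $\omega_0$ and is supported close to $\omega_0$.

For $0<\omega\le\omega_0$, let $\psi_\omega$ be the piecewise linear function on $[0,\omega]$ with nodes
$$(0,0),\quad(\omega/3,\omega/3),\quad(\omega/2,\omega_0),\quad(\omega,\omega).$$
Define $T_\omega$ on $\{\rho\le\omega\}$ by $T_\omega\theta(s,\tau)=\theta(s,\psi_\omega(\tau))$, and let it be the identity on $Z$. This map is continuous, since it is the identity on $\{\rho\le\omega/3\}$. Put
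$$H_\omega(x)=\begin{cases}\omega\,G(T_\omega x)/|G(T_\omega x)|,&\rho(x)\le\omega/2,\\ \omega\,F(T_\omega x)/|F(T_\omega x)|,&\omega/2\le\rho(x)\le\omega,\\ F(x),&\rho(x)\ge\omega.\end{cases}$$
The formulas agree on the overlaps, and $|H_\omega|\ge\omega$. Set $h(x,\omega)=H_\omega(x)-F(x)$ and $h(x,0)=0$. Then $h$ is semialgebraic and is continuous for $\omega>0$. The bound $|h|\le2\omega$ gives continuity at $\omega=0$. $\square$

The second lemma shows that small perturbations of the trivial equations can reproduce any small semialgebraic family to high accuracy. This is where $N\ge3$ is used.

**Lemma 3.2.** *Let $m\ge2$, let $a$ be a positive integer, and let $Y\subset\mathbb R^I$ be compact and semialgebraic. Put $D=Y\times[0,1]^s\times[0,\delta_0]$. Let $\Gamma:D\to\mathbb R^s$ be continuous and semialgebraic, with $0\le\Gamma_i(x,u,\delta)\le\delta^2$.*

*Then there are an integer $r'\geq s$ and polynomials $Q_{l,\delta}(x,y)$, $1\le l\le r'$, of degree at most two and with coefficients $O(\delta)$, having the following property. For all small $\delta>0$, if $x\in Y$ and $y\in[0,1]^{r'}$ satisfy*
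$$y_l\wedge\big(y_l^m+Q_{l,\delta}(x,y)\big)=0\qquad(1\le l\le r'),\tag{3.1}$$
*then the vector $u$ of the last $s$ coordinates of $y$ satisfies*
$$\Gamma_i(x,u,\delta)-\delta^a\le u_i\le\Gamma_i(x,u,\delta)\qquad(1\le i\le s).$$

*Proof.* **Step 1: a sign test.** The set $\{u_i<\Gamma_i\}$ is the intersection of $D$ with an open semialgebraic set. By (S2), there is a maximum of minima of polynomials, $\varphi_i(x,u,\delta)$, such that on $D$
$$\varphi_i>0\iff u_i<\Gamma_i.$$
Apply (S3) to $(\Gamma_i-u_i)^+$ and $\varphi_i^+$. We obtain a positive integer $b$ such that, for small $\delta>0$ and all $i$,
$$u_i\le\Gamma_i-\delta^a\ \Longrightarrow\ \varphi_i\ge3\delta^b.\tag{3.2}$$

Every number is the difference of two positive parts, and $\max(\alpha,\beta)=\alpha+(\beta-\alpha)^+$. Hence the functions $\varphi_i$ can be evaluated by a fixed finite recursion
$$v_l=g_l(x,u,\delta,v_1,\dots,v_{l-1})^+\qquad(1\le l\le n),$$
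where each $g_l$ is a polynomial of degree at most two in $(x,u,v)$. We arrange that, for each $i$, some $g_{l(i)}$ takes the value $\varphi_i-\delta^b$.

**Step 2: evaluation at small scales.** Put $d_l=2^{l-1}(b+2)$ and $\tilde v_l=\delta^{-d_l}y_l$. The first $n$ equations in (3.1) are
$$y_l\wedge\Big(y_l^m+\delta y_l-\delta^{1+d_l}g_l(x,u,\delta,\tilde v_1,\dots,\tilde v_{l-1})\Big)=0.\tag{3.3}$$
Since $d_l\ge2d_j$ for $j<l$, the added terms have coefficients $O(\delta)$ as polynomials in $(x,y)$. Equation (3.3) is equivalent to $\tilde v_l\ge0$ and
$$\tilde v_l+\delta^{(m-1)d_l-1}\tilde v_l^{\,m}=g_l(x,u,\delta,\tilde v_1,\dots,\tilde v_{l-1})^+.$$
Because $m\ge2$, the exponent of $\delta$ here is at least $b+1$. By induction on $l$, the $\tilde v_l$ are bounded and $\tilde v_l=v_l+O(\delta^{b+1})$, uniformly on $D$. In particular, the argument of the positive part for $l=l(i)$ is $\varphi_i-\delta^b+O(\delta^{b+1})$. For small $\delta$ this gives
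$$\varphi_i\le0\Longrightarrow y_{l(i)}=0,\qquad \varphi_i\ge3\delta^b\Longrightarrow y_{l(i)}\ge\delta^{d_n+b}.\tag{3.4}$$

**Step 3: amplification.** Choose $L\geq1$ with $m^L\ge2(d_n+b)$. The remaining coordinates of $y$ are variables $z_{ij}$, $1\le i\le s$, $1\le j\le L$, with $u_i=z_{iL}$. Their equations are
$$z_{ij}\wedge(z_{ij}^m-\delta z_{i,j-1})=0,\qquad\text{where } z_{i0}=y_{l(i)}.$$
Thus $r'=n+sL$, which does not depend on $\delta$. These equations give
$$u_i=\delta^{1/m+\dots+1/m^L}\,y_{l(i)}^{1/m^L},$$
and the exponent of $\delta$ is at most one.

If $u_i>\Gamma_i$, then $\varphi_i\le0$. By (3.4), $u_i=0$, which contradicts $\Gamma_i\ge0$. If $u_i<\Gamma_i-\delta^a$, then (3.2) and (3.4) give $u_i\ge\delta^{3/2}>\delta^2\ge\Gamma_i$, again a contradiction. $\square$

*Proof of Theorem 3.1.* Suppose a component $C$ of $Z$ has nonzero index. Then so does $C\times\{y_*\}$ in each enlargement. The nearness property of the degree, applied on small neighborhoods of this set, gives stability, as in [2, Theorem 5.1].

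Now suppose that all indices vanish, and take $h$ from Lemma 3.1. Let
$$Y=\{x:\operatorname{dist}(x,Z)\le\varepsilon_0/2\}.$$
For $x\in Y$, $u=(u',u'')\in[0,1]^{I}\times[0,1]^I$ and small $\delta\geq0$, define
$$\xi=\delta(u'-\delta^3e),\qquad p=\delta(u''-\delta^3e),\qquad \eta=h(x-\xi,\delta^5).$$
Note that $x-\xi\in X$ and $|\eta|\le2\delta^5$. For $\delta>0$ put
$$\Gamma(x,u,\delta)=\Big(\delta^3e+\delta^{-1}\eta,\ \ \delta^3e+\delta^{-1}\big(\eta+f(x-\eta)-f(x)\big)\Big),$$
and put $\Gamma(x,u,0)=0$. Since $f$ is Lipschitz on bounded sets, every component of $\Gamma$ is $\delta^3+O(\delta^4)$. So Lemma 3.2 applies for small $\delta_0$, with $s=2I$ and $a=5$.

Let $r=r'+1$, and call the added variables $(t,y)$. Consider the system formed by (3.1) and
$$x\wedge\min_k(\mathcal A_kx^m+q_k+p)=0,\qquad t\wedge(t^m-1)=0.\tag{3.5}$$
Every solution has $t=1$. We may therefore multiply each monomial of degree $d$ in $p$ and in the $Q_{l,\delta}$ by $t^{m-d}$, which is possible because $d\le2\le m$. The system then becomes $\mathrm{GOTCP}(\widehat{\mathcal B}_\delta,\widehat q^{(r)})$, with $\widehat{\mathcal B}_\delta=\widehat{\mathcal A}^{(r)}+O(\delta)$.

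Suppose it has a solution in $U=Y\times\mathbb R\times[-1,1]^{r'}$. Then $y\ge0$, and Lemma 3.2 gives
$$\xi=\eta+O(\delta^6),\qquad p=\eta+f(x-\eta)-f(x)+O(\delta^6).$$
Consequently,
$$x=(x-\xi)+\eta+O(\delta^6),\qquad f(x)+p=f(x-\xi)+\eta+O(\delta^6).$$
The first equation in (3.5) now yields
$$0=x\wedge(f(x)+p)=F(x-\xi)+h(x-\xi,\delta^5)+O(\delta^6).$$
By Lemma 3.1, the sum of the first two terms on the right has norm at least $\delta^5$. This is impossible for small $\delta$. $\square$

## 4. Existence results

Theorem 3.1 gives a converse of the existence theorem [2, Theorem 3.1].

**Theorem 4.1.** *Let $N\ge3$, and let $\widehat{\mathcal A}\in(T_{N,I})^K$ be of type $\mathbb R_0$. The following statements are equivalent:*

*(a) $\deg\widehat{\mathcal A}\ne0$;*

*(b) for every $r\ge1$, all tuples in some neighborhood of $\widehat{\mathcal A}^{(r)}$ are of type $\mathbb Q$.*

*Proof.* Proposition 2.1(a) shows that (a) implies (b). If the degree is zero, apply Theorem 3.1 with $\widehat q=0$ and $Z=\{0\}$. The tuple $\widehat{\mathcal A}^{(r)}$ is of type $\mathbb R_0$, and the enlarged problem has the single solution $(0,y_*)$. By Proposition 2.1(b), for small $\delta$ every solution of $\mathrm{GOTCP}(\widehat{\mathcal B}_\delta,\widehat q^{(r)})$ lies in $U$. So this problem has no solution, and (b) fails. $\square$

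We next show that neither the enlargement nor the hypothesis $N\ge3$ can be dropped. We use a matrix of the kind introduced by Howe [14].

**Proposition 4.1.** *Let $a=\frac15(4,2,2,2)^\top$ and $M=ea^\top-\mathrm{Id}_4$. Then $M$ is an $\mathbb R_0$ matrix of degree zero. Moreover, there is $\varepsilon_1>0$ such that*
$$x\wedge(Mx+g(x))=0$$
*is solvable for every map $g:\mathbb R^4_+\to\mathbb R^4$ with Lipschitz constant at most $\varepsilon_1$.*

*Proof.* For $\alpha\subseteq\{1,2,3,4\}$, put $a(\alpha)=\sum_{i\in\alpha}a_i$. The principal minors of $M$ are $(-1)^{|\alpha|}(1-a(\alpha))$. They are nonzero, so $M$ is an $\mathbb R_0$ matrix. Call $\alpha$ *light* if $a(\alpha)<1$, and *heavy* otherwise. The light sets are the empty set, the singletons, and the pairs in $\{2,3,4\}$.

For $q\in\mathbb R^4$, put
$$\ell=-\min_iq_i,\quad p=q+\ell e,\quad J=\{i:p_i=0\},\quad b(\alpha)=\sum_{i\in\alpha}a_ip_i.$$
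Since $x+(Mx+q)=(a^\top x-\ell)e+p$, the solutions of the LCP are the vectors with $x_i=t+p_i$ on a set $\alpha$ and $x_i=0$ elsewhere, where
$$t\ge0,\qquad t(1-a(\alpha))=b(\alpha)-\ell.\tag{4.1}$$
There are finitely many solutions. One with $t>0$ is nondegenerate, and its index is the sign of the corresponding minor. For $q=e$, exactly the light sets give solutions, so $\deg M=1-4+3=0$.

We claim that every $q\ne0$ has a solution of nonzero index. We may assume that (4.1) has no solution with $t>0$. Then $b\le\ell$ on light sets and $b\ge\ell$ on heavy sets. The set $J$ is nonempty. It is also proper, since otherwise $b=0$, $\ell=0$ and $q=0$.

Choose $\beta$ disjoint from $J$ as follows. If $1\notin J$, take $\beta=\{1\}$. Otherwise take two elements outside $J$ if possible, and the only element outside $J$ if not. In all cases,
$$\nu=\sum_{\alpha\subseteq J,\ \beta\cup\alpha\text{ light}}(-1)^{|\alpha|}=\pm1.$$
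So both light and heavy sets occur among the $\beta\cup\alpha$. They all have the same value of $b$, and hence $b(\beta)=\ell$. Thus $\beta$ gives a solution $x_*$ with $t=0$. Replace $q$ by $q+\eta e$ with small $\eta>0$. By (4.1), the solutions near $x_*$ then correspond to the light sets $\beta\cup\alpha$, $\alpha\subseteq J$. Hence $x_*$ has index $\pm\nu$, which proves the claim.

Finally, suppose that maps $g_j$ with Lipschitz constants tending to zero give unsolvable problems. Then $\lambda_j=|g_j(0)|>0$. A subsequence of the maps $g_j(\lambda_jx^+)/\lambda_j$ converges locally uniformly to a constant unit vector $q$. A solution of nonzero index for this $q$ persists under these perturbations, which is a contradiction. $\square$

**Example 4.1.** Let $N=2$ and $K=1$. Take a matrix close to $M^{(r)}$ and any constant vector. The last $r$ equations form an LCP whose matrix is close to the identity. They determine $y$ as a function of $x$ with a small Lipschitz constant. After substitution, the first four equations have the form in Proposition 4.1. Hence every $M^{(r)}$ is an interior point of type $\mathbb Q$. By Proposition 2.1(b), the problem with $q=0$ is hyperstable at the origin. Since $\deg M=0$, Theorems 3.1 and 4.1 fail for $N=2$.

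**Example 4.2.** Let $N\ge3$, $K=1$ and $\mathcal Ax^m=\sigma(x)^{m-1}Mx$. Deforming the scalar factor to one shows that $\mathcal A$ is of type $\mathbb R_0$ and has degree zero.

On the orthant, a nearby tensor gives the map $\sigma(x)^{m-1}(Mx+g(x))$, where $g$ is positively homogeneous of degree one and has a small Lipschitz constant. If $q\ge0$, the origin solves the corresponding TCP. Otherwise Proposition 4.1 gives $x\ne0$ with $x\wedge(Mx+g(x)+q)=0$. Then $\lambda x$ solves the TCP when $\lambda^m\sigma(x)^{m-1}=1$.

So $\mathcal A$ is an interior point of type $\mathbb Q$, and the problem with $q=0$ is stable at the origin. The enlargement is therefore needed in every order $N\geq3$.

## 5. Deformation results

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Let $N\ge2$ and $I,K\ge1$, let $\widehat{\mathcal A},\widehat{\mathcal B}\in(T_{N,I})^K$ be of type $\mathbb R_0$, and let $r\ge cI$. Then $\deg\widehat{\mathcal A}=\deg\widehat{\mathcal B}$ if and only if $\widehat{\mathcal A}^{(r)}$ and $\widehat{\mathcal B}^{(r)}$ are joined by a continuous path of type $\mathbb R_0$ tuples.*

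**Corollary 5.1.** *Let $\widehat{\mathcal A}$ be of type $\mathbb R_0$ and let $r\ge cI$. Consider the path component of $\widehat{\mathcal A}^{(r)}$ in the set of type $\mathbb R_0$ tuples. It contains the tuple of identity tensors if and only if $\deg\widehat{\mathcal A}=1$. It consists entirely of type $\mathbb Q$ tuples if and only if $\deg\widehat{\mathcal A}\ne0$.*

*Proof.* The tuple of identity tensors has degree one. Its negative is of type $\mathbb R_0$, and neither it nor its enlargements are of type $\mathbb Q$, so it has degree zero. Apply Theorem 5.1 and Proposition 2.1(a). $\square$

A path preserves the degree, so only one implication of Theorem 5.1 needs proof. After adjoining two variables, we may assume $I\ge3$. Put $n=I-1$, and use $x_1,\dots,x_n$ as coordinates on the simplex
$$\Delta=\{x\ge0:\sigma(x)=1\}.$$
A continuous map $g:\Delta\to\mathbb R^I$ is *admissible* if $x\wedge g(x)\ne0$ on $\Delta$. This is an open condition in the uniform norm. A tuple is of type $\mathbb R_0$ exactly when $f_{\mathcal A}=\min_k\mathcal A_kx^m$ is admissible.

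### 5.1. Circuits

A *circuit of size $s$* is a sequence of functions on $\Delta$, called gates, of the form
$$v_l=\max\Big\{0,\ \max_{1\le k\le K}\Big(P_{lk}(x)+\sum_{j<l}c_{lkj}v_j\Big)\Big\}\qquad(1\le l\le s),$$
together with an output $P(x)+Cv$. Here $C$ is a matrix, and the $P_{lk}$ and the components of $P$ are forms of degree $m$.

On $\Delta$, every affine function is such a form. Linear combinations cost no gates. A positive part, an absolute value, or a maximum or minimum of two functions costs one gate. The map $f_{\mathcal A}$ costs $I$ gates, because
$$(f_{\mathcal A})_i=\lambda-\max\{0,\max_k(\lambda-(\mathcal A_kx^m)_i)\}$$
for large $\lambda$. Zero gates can always be appended.

Fix $s=c_0I$, where the absolute constant $c_0$ will be chosen at the end. Two admissible maps computed by circuits of size $s$ differ by a *move* if either

* the line segment between them consists of admissible maps, or
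* they are the end outputs of a continuous path of circuits of size $s$ with admissible outputs.

**Lemma 5.1.** *If $f_{\mathcal A}$ and $f_{\mathcal B}$ are joined by finitely many moves, then $\widehat{\mathcal A}^{(2s)}$ and $\widehat{\mathcal B}^{(2s)}$ are joined by a path of type $\mathbb R_0$ tuples.*

*Proof.* First, a move of the first kind can be realized by a path of circuits of size $2s$. Build the second circuit in the unused gates, and move the output along the segment. Then copy the second circuit into the first $s$ gates, transfer the output to the copy, and erase the other gates. This also connects any two circuits of size $s$ with the same admissible output. So we obtain a path of circuits of size $2s$, with admissible outputs, from a circuit for $f_{\mathcal A}$ to a circuit for $f_{\mathcal B}$.

To each circuit and each $\varepsilon>0$, associate the tuple whose $k$th map has components
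$$P(x)+\sigma(x)^{m-1}Cy,\qquad \varepsilon y_l^m+\sigma(x)^{m-1}\Big(y_l-\sum_{j<l}c_{lkj}y_j\Big)-P_{lk}(x)\quad(1\le l\le 2s),\tag{5.1}$$
where $\sigma^0=1$. Let $(x,y)$ solve its problem with zero constant vectors.

If $x=0$, then $y=0$. This is immediate for $m\ge2$, and it follows by induction on $l$ for $m=1$. If $x\ne0$, scale the solution so that $x\in\Delta$. Then
$$y_l+\varepsilon y_l^m=\max\Big\{0,\ \max_k\Big(P_{lk}(x)+\sum_{j<l}c_{lkj}y_j\Big)\Big\}.$$
Hence $y=v(x)+O(\varepsilon)$, uniformly along the compact path of circuits. For small $\varepsilon$ this contradicts admissibility. Thus (5.1) gives a path of type $\mathbb R_0$ tuples.

It remains to join $\widehat{\mathcal A}^{(2s)}$ to the first of these tuples; the other end is treated in the same way. First deform the last $2s$ components linearly into those of (5.1). During this stage the first $I$ equations force $x=0$, and then $y=0$ as above. Next deform the first $I$ components linearly. During this stage, at a solution with $x\in\Delta$, their minimum over $k$ is $f_{\mathcal A}(x)+O(\varepsilon)$. So again there is no nonzero solution. $\square$

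### 5.2. Configurations

Write a map into $\mathbb R^I$ uniquely as
$$\langle\gamma,\beta\rangle=(\gamma_1+\beta,\dots,\gamma_n+\beta,\beta),\qquad \gamma:\Delta\to\mathbb R^n,\quad\beta:\Delta\to\mathbb R.$$
Call a continuous pair $(\gamma,\beta)$ *tame* if $\beta<0$ on $\partial\Delta$ and $\beta\ne0$ wherever $\gamma=0$. A tame pair gives an admissible map. The set
$$Z(\gamma,\beta)=\{\gamma=0,\ \beta>0\}$$
is then a compact subset of the interior of $\Delta$.

A tame pair is *regular* if this set is finite and $\gamma$ is $C^1$, with invertible Jacobian, near each of its points. The *configuration* of a regular pair is the set of these points $z$, each labeled by $D\gamma(z)$. The *sign* of $z$ is $\operatorname{sign}\det D\gamma(z)$, and the *charge* of the configuration is the sum of the signs.

We use three operations on tame pairs. Each costs $O(I)$ additional gates.

**Trimming.** For $\kappa>0$, replace $\beta$ by
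$$\beta^\kappa=\min(\beta,\ \kappa-|\gamma|_1).$$
This costs $I$ gates and does not change $Z$. The segment from $(\gamma,\beta)$ to $(\gamma,\beta^\kappa)$ is tame. The compact sets $\{\beta^\kappa\ge0\}$ decrease to $Z$ as $\kappa\downarrow0$.

**Restriction.** Let $h$ be a function of size $O(1)$ with no zero on $Z$. The pair $(\gamma,\min(\beta,h))$ is tame, and its set is $Z\cap\{h>0\}$.

**Union.** Let $(\gamma_0,\beta_0)$ and $(\gamma_1,\beta_1)$ be tame, with disjoint sets $Z_0$ and $Z_1$. Choose $\kappa$ so small that $\beta_j\ge\kappa$ on $Z_j$, and that the functions $b_j=\beta_j^\kappa$ are nowhere both nonnegative. Let $[w]_b$ denote the vector $w$ with each coordinate truncated to $[-b,b]$. Put
$$\gamma=[\gamma_0]_{b_0^+}+[\gamma_1]_{b_1^+},\qquad \beta=\max(b_0,b_1)-\kappa/2.$$
Where $\beta\ge0$, exactly one $b_j$ is positive. At such a point, $\gamma=0$ if and only if the point lies in $Z_j$, and then $\beta=\kappa/2$. So the new pair is tame, its set is $Z_0\cup Z_1$, and $\gamma=\gamma_j$ near $Z_j$. By compactness, one value of $\kappa$ suffices when one pair varies along a continuous path of tame pairs and the two sets stay disjoint.

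**Lemma 5.2.** *Let $\widehat{\mathcal A}$ be of type $\mathbb R_0$. Then $f_{\mathcal A}$ is joined by moves to a regular pair of size $O(I)$ and charge $\epsilon_I\deg\widehat{\mathcal A}$, where $\epsilon_I=\pm1$ depends only on $I$. The configuration can be chosen to avoid any given finite set.*

*Proof.* Let $F=x\wedge f_{\mathcal A}$ on $\Delta$. The segment from $f_{\mathcal A}$ to $F$ is admissible. Indeed, where $x_i>0$ their $i$th components have the same sign, and where $x_i=0$ we have $F_i=\min(0,(f_{\mathcal A})_i)$.

For small $\tau>0$, the map $F-\tau e$ has no zero, and it has a negative coordinate at each point of $\partial\Delta$. These two properties imply admissibility and are open. Write the map as $g=\langle\gamma,\beta\rangle$. It is semialgebraic, so it is $C^1$ outside a closed semialgebraic set $E\supseteq\partial\Delta$ of dimension less than $n$. Add the given finite set to $E$. Then $\dim\gamma(E)<n$. By Sard's theorem, after subtracting a small generic constant from $\gamma$, we may assume that $\gamma\ne0$ on $E$ and that zero is a regular value of $\gamma$.

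Extend admissible maps homogeneously with degree $m$ to the orthant, and then to $\mathbb R^I$ by composition with $x\mapsto x^+$. Denote the extension of $g$ by $\tilde g$. The zeros of $x\wedge\tilde g(x)$ always lie in the orthant, so its degree does not depend on the values of $\tilde g$ outside the orthant. By homotopy invariance, this degree is $\deg\widehat{\mathcal A}$.

We compute it from the equation $x\wedge(\tilde g(x)-e)=0$. There is no solution on the boundary of the orthant. The interior solutions are the points $\beta(z)^{-1/m}z$ with $\gamma(z)=0$ and $\beta(z)>0$. In the coordinates $x=\lambda z$, the Jacobian of $(\lambda^m\gamma(z),\lambda^m\beta(z))$ at such a solution is block triangular. So the index is $\epsilon_I\operatorname{sign}\det D\gamma(z)$.

Finally, replace $\beta$ by $\beta^\kappa$. For small $\kappa$, it is negative on $\partial\Delta$, so the resulting pair is regular. The segment leading to it only lowers the coordinates of $g$ and creates no zero. It is therefore admissible. $\square$

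**Lemma 5.3.** *Two regular pairs of size at most $s-I$ with the same configuration are joined by moves.*

*Proof.* Let $Z$ be their common set. The two maps $\gamma$ have the same invertible Jacobian at each point of $Z$. So there is a neighborhood $V$ of $Z$ in which all their convex combinations vanish only on $Z$. Trim both pairs so that both functions $\beta$ are negative outside $V$. The segment between the trimmed pairs is then tame. $\square$

**Lemma 5.4.** *There is an absolute constant $c_1$ with the following property. Let $W$ be the configuration of a regular pair of size at most $s-c_1I$. Let $E,E'$ be configurations disjoint from $W$, with equal charges and $|E|+|E'|=2$. Then any regular pairs of size at most $s-I$ with configurations $W\cup E$ and $W\cup E'$ are joined by moves.*

*Proof.* Put $\mu(x)=\min_ix_i-\kappa_0$, where $\kappa_0>0$ is so small that $\mu>0$ on the compact paths used below. A single point $z$ with label $J$ is the configuration of the pair $(J(x-z),\mu)$, which has size $O(I)$.

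Suppose $|E|=|E'|=1$. The two labels have determinants of the same sign, so they are joined by a path of invertible matrices. Since $n\ge2$, the two points are joined by a path in the interior of $\Delta$ that avoids $W$. Taking the union with the pair for $W$ gives a move of the second kind. Lemma 5.3 connects its endpoints to the given pairs.

Suppose $|E|=2$ and $E'=\emptyset$. The two points have opposite signs. Choose an interior ball that misses $W\cup E$, with center $z$. By the previous case, move the points one at a time to
$$(z_1\pm\tau_0,z_2,\dots,z_n),\qquad\text{with labels }\operatorname{diag}(\pm1,1,\dots,1),$$
inside this ball. Now take the union of the pair for $W$ with
$$\big((|x_1-z_1|-\tau,\ x_2-z_2,\dots,x_n-z_n),\ \mu\big),$$
and let $\tau$ decrease from $\tau_0$ to $-\tau_0$. This path of tame pairs removes the two points. Apply Lemma 5.3 again.

All these constructions add $O(I)$ gates to the circuit for $W$. $\square$

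### 5.3. Proof of the deformation theorem

A configuration may have exponentially many points, and the circuits used above cannot list them one by one. We therefore exchange the points in an order that keeps every intermediate set easy to describe. The order comes from a discrete form of the mountain climbing theorem (see [7]), whose short proof we include.

**Lemma 5.5.** *Arrange signs $\epsilon_1,\dots,\epsilon_L\in\{\pm1\}$ of sum zero on a cycle. There is a sequence of cyclic intervals, starting with the empty set and ending with the whole cycle, such that each interval has sum zero and consecutive intervals have a symmetric difference of size two.*

*Proof.* Assume $L>0$. Rotate the cycle so that the partial sums $S_0=0,S_1,\dots,S_L=0$ are nonnegative, and let $S_t$ be the largest. Form a graph on the pairs $(i,j)$ with
$$0\le i\le t\le j\le L,\qquad S_i=S_j.$$
Two pairs are adjacent when both coordinates differ by one.

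Let $u_i$ and $d_i$ count the neighbors of $i$ in $[0,t]$ with a higher and a lower partial sum, respectively. Define $u'_j,d'_j$ similarly in $[t,L]$. The vertex $(i,j)$ has degree $u_iu_j'+d_id_j'$.

If neither coordinate is an endpoint of its range, then $u_i+d_i=u_j'+d_j'=2$, and the degree is even. If exactly one is an endpoint, then the common partial sum is extremal. The other coordinate then has counts $(2,0)$ or $(0,2)$, and the degree is again even. The remaining vertices are $(t,t)$ and $(0,L)$, and both have degree one. They must therefore lie in the same component. The intervals $\{i+1,\dots,j\}$ along a path between them have the required properties. $\square$

*Proof of Theorem 5.1.* Suppose the degrees are equal. Lemma 5.2 gives regular pairs of size $O(I)$ for the two tuples, with disjoint configurations $W_A$ and $W_B$ of equal charge. Choose an affine function $\ell$ that is injective on their points.

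List the points of $W_A$ in increasing order of $\ell$, with their signs. Then list those of $W_B$ in increasing order of $\ell$, with their signs reversed. The total is zero, so Lemma 5.5 applies. For each interval $J$ that it provides, put
$$W_J=(W_A\setminus J)\cup(W_B\cap J).$$
These configurations all have the same charge. The first is $W_A$ and the last is $W_B$.

In the order given by $\ell$, each of $W_A\setminus J$ and $W_B\cap J$ is an interval or the complement of an interval. Each is therefore obtained by restriction with a function of the form $\pm\min(\ell-\alpha,\alpha'-\ell)$. Taking the union, we see that $W_J$ has a regular pair of size $O(I)$.

Let $J,J'$ be consecutive intervals. The configuration $W=W_J\cap W_{J'}$ is obtained from the two original pairs by four restrictions and one union. So it too has a regular pair of size $O(I)$. Moreover,
$$W_J=W\cup E,\qquad W_{J'}=W\cup E',$$
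where $E$ and $E'$ have equal charges and $|E|+|E'|=2$.

Each of these pairs is built directly from the two original pairs, so the sizes do not accumulate along the sequence. All implied constants are absolute. Choose $c_0$ large enough for Lemmas 5.2–5.4 to apply. These lemmas join $f_{\mathcal A}$ to $f_{\mathcal B}$ by finitely many moves. Lemma 5.1 then gives the required path after $2c_0I$ variables are adjoined, and adjoining further variables preserves it. $\square$

The next example shows that the degree is not a complete invariant without enlargement.

**Example 5.1.** Let $N=2$, $K=1$ and $I=3$. The matrix $2ee^\top-3\,\mathrm{Id}_3$ has degree $1-3=-2$, by the computation in Proposition 4.1 with $a=\frac23e$. A principal pivot on its first diagonal entry is a change of variables with determinant $-1$. It gives the $\mathbb R_0$ matrix
$$M'=\begin{pmatrix}-1&2&2\\-2&3&6\\-2&6&3\end{pmatrix},\qquad\deg M'=2.$$
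Interchanging the first two rows and the first two columns gives a matrix $M''$ of degree two with first diagonal entry $3$. A path of $\mathbb R_0$ matrices from $M'$ to $M''$ would contain a matrix $M$ of degree two with $m_{11}=0$.

Perturb $M$ so that $m_{12},m_{13}\ne0$. Then make $m_{11}$ slightly positive if both these entries are positive, and slightly negative otherwise. Finally, make $M$ generic. Now either $\{x\in\Delta:Mx\ge0\}$ is empty, or one of the six inequalities $x\ge0$, $Mx\ge0$ is redundant. So this polygon has at most five vertices.

For each coordinate vector $e_i$, the solutions of $x\wedge Mx=e_i$ are nondegenerate and lie on rays through vertices of the polygon. Different solutions, and different indices $i$, use different vertices. For some $i$ there is therefore at most one solution, and $|\deg M|\le1$. This contradiction shows that $M'$ and $M''$ lie in different path components.

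## 6. Concluding remarks

For tensors of order at least three, we have shown that the degree conditions for stability of bounded solution components, and for robust solvability of type $\mathbb R_0$ tuples, are necessary as well as sufficient when trivial variables may be adjoined. In every order, the degree classifies type $\mathbb R_0$ tuples up to deformation after a linear number of such variables is adjoined.

Three questions remain.

* In Theorems 3.1 and 4.1, the number $r$ is independent of the size of the perturbation, but our proof lets it depend on the data. We have no bound for it in terms of $N$, $I$ and $K$.
* We do not know whether $cI$ in Theorem 5.1 can be replaced by a quantity of smaller order.
* Example 4.1 shows that hyperstability for matrices is strictly weaker than nonzero index. We have not characterized it.
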